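# A Structure Theorem for Choquet Rationality and Ambiguity Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which predictions of rationality under ambiguity survive a small misspecification of higher-order beliefs. Games are finite, every payoff matrix with entries in $[0,1]$ is admitted, and hierarchies of preferences carry the product topology. We prove a structure theorem for a family of decision models that includes Choquet, $\alpha$-maxmin and variational preferences: rationalizability on hierarchies is generically unique, and each rationalizable action is the only one for some arbitrarily close types. For Choquet players we compute the actions that are selected in this way. At a game of complete information, they are the standard rationalizable actions under common belief in ambiguity love, and the Choquet rationalizable actions under common belief in ambiguity aversion. With no restriction on attitudes, they are all actions that survive iterated elimination of *obviously* dominated actions. In particular, strictly dominated actions can be selected. We give a necessary and sufficient condition on the decision model for this not to happen.

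## 1 Introduction

Dominiak and Schipper (2019) characterize Choquet rationality and common belief in it by Choquet rationalizability, and ask what common belief in an ambiguity attitude adds. Payoffs in their games are fixed and known. We ask what can be predicted when the players' higher-order beliefs about payoffs are known only approximately. Games are finite, all payoff matrices with entries in $[0,1]$ are admitted, and hierarchies carry the product topology.

Call an action *selected* at a type if it is the only rationalizable action of a sequence of types whose hierarchies converge to that type's hierarchy. At a game of complete information we obtain the following.

| Commonly believed attitude | Selected actions |
|---|---|
| ambiguity love, or neutrality | the (correlated) rationalizable actions |
| ambiguity aversion | the Choquet rationalizable actions |
| none | the actions surviving iterated obvious dominance |

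Each row is also an upper bound. No other action is played by sufficiently close types who satisfy sufficiently many levels of mutual belief in rationality and in the attitude.

When payoffs are known, assuming ambiguity aversion does not shrink the set of Choquet rationalizable actions (Ghirardato and Le Breton, 2000). The table shows that this assumption nevertheless matters, since it makes the solution concept robust. Without a restriction on attitudes, even strict dominance is not robust. Consider a prisoner's dilemma. For every $k$ there is a Choquet player whose first $k$ orders of beliefs coincide *exactly* with complete information, and whose only rationalizable action is to cooperate.

The reason is that capacities separate two notions that coincide for probabilities. A player is *certain* of an event if she bets on it, and on its complement, as though it were sure. She *believes* it if its complement is null in the sense of Savage. A hierarchy that is close to complete information reveals only approximate certainty. A contingency that is irrelevant to all bets on the first $k$ orders may still decide how the player ranks acts that depend on her opponents' actions.

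The table combines several more general results.

- Theorem 1 solves every type space of continuous capacities by an interim form of obvious dominance.
- Theorem 2 is the structure theorem. It holds at every type of every decision model that is closed under coarsening and relabelling of states and meets the uniform regularity conditions of Definition 1.
- Theorem 3 obtains exact agreement of finitely many orders in games without payoff ties. It does so even for median maximizers with a common prior.
- Theorem 4 finds the selected actions under ambiguity aversion and ambiguity love at every Bayesian type.
- Theorem 5 shows that rationalizability for a decision model is robust in all complete information games if and only if certainty implies belief throughout the closure of the model.

The closest paper is Weinstein and Yildiz (2007), who prove the structure theorem for expected utility. The solution concept there is the interim correlated rationalizability of Dekel, Fudenberg, and Morris (2007). Penta (2013) weakens the richness assumption on payoffs. The induction in our Theorem 2 adapts the contagion argument of Weinstein and Yildiz, which goes back to Rubinstein (1989). Our version uses neither conditioning nor mixing of beliefs. We are not aware of an earlier structure theorem of this kind outside expected utility. Hierarchies of preferences are due to Epstein and Wang (1996); see also Ahn (2007) and Ganguli, Heifetz, and Lee (2016). Ui (2024) studies unique selection in global games with maxmin players. Epstein (1997) and Battigalli et al. (2016) study rationalizability under ambiguity with known payoffs. Morris (1997) compares preference-based notions of belief.

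The term "obvious dominance" is from Li (2017). The iterated procedure is the minimax domination of Halpern and Pass (2018), whose players expect opponents to detect their deviations. Echenique et al. (2022) relate obvious dominance to failures of contingent reasoning. Our players treat opponents' actions as independent of their own, and their preferences are complete and monotone.

## 2 Decision Theoretic Set-Up

Outcomes are measured in utils. An *act* on a measurable space $\Omega$ is a measurable map $f:\Omega\to[0,1]$. A *capacity* is a monotone set function $\nu$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. We identify it with its Choquet integral
$$\nu(f)=\int_0^1\nu(f\ge z)\,dz .$$
It is *convex* if $\nu(E)+\nu(E')\le\nu(E\cup E')+\nu(E\cap E')$ for all events, and *concave* if the reverse inequality holds. These properties express ambiguity aversion and ambiguity love (Schmeidler, 1989). It is *continuous* if it is continuous along increasing and decreasing sequences of events.

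To cover other models as well, fix a constant $L\ge1$.

**Definition 1 (Evaluation).** An *evaluation* on $\Omega$ is a map $V$ from acts to $[0,1]$ such that

1. $V$ is monotone and $V(c)=c$ for every constant $c$;
2. $|V(f)-V(g)|\le L\|f-g\|_\infty$;
3. $V((1-\varepsilon)f+\varepsilon)\ge V(f)+\varepsilon(1-V(f))/L$ for all $\varepsilon\in[0,1]$.

Choquet and $\alpha$-maxmin functionals are evaluations with $L=1$. So are variational functionals, for which the third condition follows from concavity.

A smooth functional $V(f)=\phi^{-1}\big(\int\phi(p(f))\,d\mu(p)\big)$ with $0<m\le\phi'\le M$ is an evaluation with $L=(M/m)^2$. Indeed, let $D=\int(1-p(f))\,d\mu$. The gain in the third condition is at least $\varepsilon Dm/M$, while $1-V(f)\le DM/m$.

The third condition breaks ties. For $0<\varepsilon\le1$,
$$V(f)\ge V(g)\quad\Longrightarrow\quad V((1-\varepsilon)f+\varepsilon)>V((1-\varepsilon)g).\tag{1}$$
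This is immediate if $V(f)<1$. If $V(f)=1$, the left side is $1$ and the right side is at most $1-\varepsilon$. Also, $f\ge g+\varepsilon$ implies $V(f)>V(g)$, since then $f\ge(1-\varepsilon)g+\varepsilon$ and $V(g)<1$.

**Definition 2 (Belief and certainty).** An evaluation $V$ *believes* $E\subseteq\Omega$ if $V(f)=V(g)$ whenever $f=g$ on $E$. It is *certain* of $E$ if $V(f)=c$ whenever $f$ equals the constant $c$ on $E$.

Belief is the notion used by Dominiak and Schipper, and it implies certainty. A capacity is certain of an event $E$ if and only if $\nu(E)=1$ and $\nu(\Omega\setminus E)=0$.

The *image* of $V$ under a measurable map $\varphi$ is the evaluation $(\varphi V)(f)=V(f\circ\varphi)$.

**Definition 3 (Class).** A *class* $\mathcal K$ assigns to every nonempty finite set $F$ a nonempty set $\mathcal K(F)$ of evaluations on $F$, and is closed under images by maps between finite sets. An evaluation on $\Omega$ is *of class* $\mathcal K$ if all its images on finite sets belong to $\mathcal K$.

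Every class contains the point masses. We write $cap$, $conv$, $conc$ and $add$ for the classes of all, convex, concave and additive capacities.

Let $X$ be a nonempty compact metric space. Denote by $\mathcal V(X)$ the set of functionals on *continuous* acts that satisfy Definition 1, with the topology of pointwise convergence. It is compact by Tychonoff's theorem. By the Lipschitz condition, countably many acts determine its topology. Hence it is metrizable, and the maps $V\mapsto V(f)$ generate its Borel sets.

Let $\overline{\mathcal K}(X)$ be the closure in $\mathcal V(X)$ of the images $\varphi W$, where $F$ is finite, $W\in\mathcal K(F)$ and $\varphi:F\to X$.

**Lemma 1.**

(a) *A continuous map $X\to X'$ induces a continuous map $\mathcal V(X)\to\mathcal V(X')$ that carries $\overline{\mathcal K}(X)$ into $\overline{\mathcal K}(X')$.*

(b) *If $V$ is of class $\mathcal K$ and $\varphi:\Omega\to X$ is measurable, then $\varphi V\in\overline{\mathcal K}(X)$.*

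(c) *In the definition of $\overline{\mathcal K}(X)$, the maps $\varphi$ may be required to take values in a given dense subset of $X$.*

*Proof.* Part (a) follows from the definitions. Continuous acts on $X$ are uniformly continuous. So by the Lipschitz condition, $\varphi_nV\to\varphi V$ whenever $\varphi_n\to\varphi$ uniformly. For (b), take the $\varphi_n$ measurable with finite range. For (c), take them with values in the dense subset. ∎

## 3 Rationalizability on Hierarchies

Fix a finite set $I$ of at least two players and nonempty finite action sets $A_i$, which we take to be disjoint. The space of payoff states is $\Theta=[0,1]^{I\times A}$, where $A=\prod_iA_i$. For $b\in A_i$ write $u_b(\theta,a_{-i})=\theta_i(b,a_{-i})$. For $a\in A_i$, let $\theta^a$ be the state in which $a$ always pays player $i$ one and all other payoffs are zero.

A *type space* consists of nonempty measurable spaces $T_i$ and, for each $t\in T_i$, an evaluation $\tau_i(t)$ on $\Theta\times T_{-i}$. We require $t\mapsto\tau_i(t)(f)$ to be measurable for every act $f$. It is a *$\mathcal K$-type space*, and its types are *$\mathcal K$-types*, if every $\tau_i(t)$ is of class $\mathcal K$. It is *finite* if each $T_i$ is finite and each $\tau_i(t)$ is the image of an evaluation on a finite set.

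A complete information game $G\in\Theta$ corresponds to the space with one type $t_i^G$ per player, who has the point mass at $(G,t^G_{-i})$. This is a $\mathcal K$-type space for every class.

Let $H_i^0$ be a singleton, and define
$$X_i^k=\Theta\times H^k_{-i},\qquad H_i^{k+1}=\mathcal V(X_i^k).$$
We give $X_i^k$ a compatible metric $d$ that is at least the maximum distance between the $\Theta$-coordinates. The orders of a type are given by the measurable maps $h_i^k:T_i\to H_i^k$ with
$$h_i^{k+1}(t)=(\mathrm{id}\times h^k_{-i})\,\tau_i(t).$$
Its *hierarchy* is the sequence $(h^k_i(t))_k$. For types of player $i$, possibly from different spaces, we write $t_n\to t$ if $h_i^k(t_n)\to h_i^k(t)$ for all $k$.

Each order determines the lower ones continuously. Let $\pi_i^0:H_i^1\to H_i^0$ be constant, and let $\pi_i^{k+1}$ take images under $\mathrm{id}\times\pi^k_{-i}$. Then $h^k_i=\pi^k_i\circ h_i^{k+1}$ by induction.

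**Definition 4 ($\mathcal K$-rationalizability).** Let $Z_i^0=H_i^0\times A_i$. Given the sets $Z_j^k$, put $Y_i^k=\Theta\times Z^k_{-i}\subseteq X_i^k\times A_{-i}$ and
$$Z_i^{k+1}=\big\{(\operatorname{marg}V,a):\ V\in\overline{\mathcal K}(Y_i^k),\ \ V(u_a)\ge V(u_b)\text{ for all }b\in A_i\big\},$$
where $\operatorname{marg}V$ is the image of $V$ on $X_i^k$. For a type $t$ of player $i$, let
$$R_i^{\mathcal K,k}(t)=\{a:(h_i^k(t),a)\in Z_i^k\},\qquad R^{\mathcal K}_i(t)=\bigcap_kR_i^{\mathcal K,k}(t).$$

We omit $\mathcal K$ when it is understood. The definition carries interim correlated rationalizability over to the class $\mathcal K$. Theorem 2 will characterize $R_i$ without reference to this recursion.

**Proposition 1.** *The sets $Z_i^k$ are nonempty and compact, and $R_i^{k+1}(t)\subseteq R_i^k(t)$. For every $\mathcal K$-type, $R_i(t)\neq\emptyset$.*

*Proof.* By induction, the pairs $(V,a)$ in the definition form a nonempty compact set, and $Z_i^{k+1}$ is a continuous image of it.

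We claim that $\pi_i^k\times\mathrm{id}$ maps $Z_i^{k+1}$ into $Z_i^k$. This is clear for $k=0$. If it holds for $k$, it gives a continuous map $Y_i^{k+1}\to Y_i^k$ that preserves payoffs. The image of $V\in\overline{\mathcal K}(Y_i^{k+1})$ under this map has the same best responses as $V$, and its marginal is $\pi_i^{k+1}(\operatorname{marg}V)$. This proves the claim, and hence the inclusion.

In a $\mathcal K$-type space we construct measurable maps $s_i^k$ with $s_i^k(t)\in R_i^k(t)$. Take $s_i^0$ constant. Let $s_i^{k+1}(t)$ be the first maximizer, in a fixed order, of $b\mapsto\tau_i(t)(u_b(\theta,s^k_{-i}))$. By Lemma 1(b), the image of $\tau_i(t)$ under $(\theta,h^k_{-i},s^k_{-i})$ lies in $\overline{\mathcal K}(Y_i^k)$. It witnesses that $s_i^{k+1}(t)\in R_i^{k+1}(t)$. Finally, a decreasing sequence of nonempty finite sets has nonempty intersection. ∎

In a $\mathcal K$-type space, define acts on $\Theta\times T_{-i}$ by
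$$\overline u_b^k(\theta,t_{-i})=\max_{a_{-i}\in R^k_{-i}(t_{-i})}u_b(\theta,a_{-i}),\qquad \underline u_b^k(\theta,t_{-i})=\min_{a_{-i}\in R^k_{-i}(t_{-i})}u_b(\theta,a_{-i}).$$
They are measurable because the sets $Z_j^k$ are closed.

**Lemma 2.** *Consider a $\mathcal K$-type space that is finite or consists of continuous capacities. If $V\in\overline{\mathcal K}(Y_i^k)$ has marginal $h_i^{k+1}(t)$, then for every $b\in A_i$,*
$$\tau_i(t)(\underline u_b^k)\le V(u_b)\le\tau_i(t)(\overline u_b^k).$$

*Proof.* Write $x_y$ for the $X_i^k$-coordinate of $y\in Y_i^k$, and put
$$g_n(x)=\max\Big\{0,\ \max_{y\in Y_i^k}\big[u_b(y)-n\,d(x,x_y)\big]\Big\}.$$
This is a continuous act with $u_b(y)\le g_n(x_y)$. Hence $V(u_b)\le\tau_i(t)\big(g_n(\theta,h^k_{-i})\big)$.

By compactness of $Y_i^k$, the acts $g_n(\theta,h^k_{-i})$ decrease pointwise to $\overline u_b^k$. In a finite space their values converge by the Lipschitz condition. For a continuous capacity they converge because the upper level sets decrease to those of the limit. The lower bound is symmetric, using increasing acts and strict upper level sets. ∎

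### 3.1 Iterated Obvious Dominance

For unrestricted capacities, the search over conjectures can be removed from Definition 4. An action is eliminated exactly when its best case is worth less than the worst case of another action.

**Theorem 1 (Obvious dominance).** *Let $\mathcal K=cap$. In every type space of continuous capacities,*
$$a\in R_i^{k+1}(t)\iff \tau_i(t)(\overline u_a^k)\ge\tau_i(t)(\underline u_b^k)\ \text{ for all }b\in A_i .$$

*Proof.* Necessity follows from Lemma 2.

For sufficiency, write $\Omega=\Theta\times T_{-i}$ and $\nu=\tau_i(t)$. For each $b\in A_i$ choose a measurable $\sigma_b(\theta,t_{-i})\in R^k_{-i}(t_{-i})$. Let $\sigma_a$ attain $\overline u^k_a$, and let $\sigma_b$ attain $\underline u^k_b$ for $b\ne a$.

Consider the space $(\Omega\times A_i)\cup\{\dagger\}$. For an event $E$ with sections $E_b=\{\omega:(\omega,b)\in E\}$, define
$$\mu(E)=\begin{cases}\nu\big(\bigcup_bE_b\big)&\text{if }\dagger\in E,\\[2pt] \nu\big(\bigcap_bE_b\big)&\text{if }\dagger\notin E.\end{cases}$$
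This is a capacity. Map $(\theta,t_{-i},b)$ to $(\theta,h^k_{-i}(t_{-i}),\sigma_b(\theta,t_{-i}))$, and map $\dagger$ to any point of $Y_i^k$ with payoff state $\theta^a$. By Lemma 1(b), the image $V$ of $\mu$ belongs to $\overline{cap}(Y_i^k)$.

For an act that depends only on the $X_i^k$-coordinate, all sections of an upper level set coincide. Therefore $\operatorname{marg}V=h_i^{k+1}(t)$.

Let $z\in(0,1]$. The event $\{u_a\ge z\}$ contains $\dagger$, and the union of its sections is $\{\overline u_a^k\ge z\}$. For $b\ne a$, the event $\{u_b\ge z\}$ omits $\dagger$, and the intersection of its sections is $\{\underline u_b^k\ge z\}$. Thus $V(u_a)=\nu(\overline u_a^k)\ge\nu(\underline u_b^k)=V(u_b)$. ∎

For a complete information game $G$, the theorem gives $R_i^{cap,k}(t_i^G)=O_i^k$, where $O_i^0=A_i$ and
$$O_i^{k+1}=\Big\{a\in A_i:\ \max_{O^k_{-i}}G_i(a,\cdot)\ge\min_{O^k_{-i}}G_i(b,\cdot)\text{ for all }b\in A_i\Big\}.$$
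The set $O_i^\infty=\bigcap_kO_i^k$ consists of the actions that survive iterated elimination of obviously dominated actions.

## 4 Common Belief in Rationality and Unique Selection

Equip an arbitrary type space with measurable strategy maps $s_i:T_i\to A_i$.

**Definition 5 (Mutual belief in rationality and in $\mathcal K$).** Let $B_i^0=T_i$. Let $B_i^1$ be the set of types $t$ such that $\tau_i(t)$ is of class $\mathcal K$ and $s_i(t)$ maximizes $b\mapsto\tau_i(t)(u_b(\theta,s_{-i}))$. For $k\ge1$, let
$$B_i^{k+1}=\{t\in B_i^k:\ \tau_i(t)\text{ believes }\Theta\times B^k_{-i}\}.$$

This definition uses belief, the stronger of the two notions in Definition 2.

**Proposition 2.** *If $t\in B_i^k$, then $s_i(t)\in R_i^k(t)$.*

*Proof.* The case $k=0$ is trivial. Suppose the claim holds for $k$, and let $t\in B_i^{k+1}$. The set on which $(\theta,h^k_{-i},s_{-i})$ takes values in $Y_i^k$ is measurable. It contains $\Theta\times B^k_{-i}$, so $\tau_i(t)$ believes it.

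Off this set, redefine the map to equal a fixed point of $Y_i^k$. The image of $\tau_i(t)$ under the new map lies in $\overline{\mathcal K}(Y_i^k)$. By belief, its marginal is $h_i^{k+1}(t)$, and $s_i(t)$ is a best response to it. ∎

Call a finite $\mathcal K$-type space *solvable* if every type of every player has exactly one rationalizable action. Denote that action by $s_i(t)$. For large $m$ we have $R^m_j=\{s_j\}$ for all players. The two bounds of Lemma 2 then coincide, so $s_i(t)$ is a best response to $s_{-i}$. With these strategy maps, every type belongs to every $B_i^k$.

**Theorem 2 (Structure theorem).** *Let $\mathcal K$ be any class, $t$ a $\mathcal K$-type of player $i$, and $a\in A_i$. The following are equivalent.*

(i) *$a\in R_i(t)$.*

(ii) *There are types $t_n\to t$, in type spaces with strategy maps, such that $t_n\in B_i^n$ and $s_i(t_n)=a$.*

(iii) *There are types $t_n\to t$ in solvable $\mathcal K$-type spaces with $R_i(t_n)=\{a\}$.*

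*Moreover, $R_i$ is single-valued and locally constant on an open and dense subset of the hierarchies of $\mathcal K$-types.*

*Proof.* We have just seen that (iii) implies (ii). Under (ii), Proposition 2 gives $(h_i^k(t_n),a)\in Z_i^k$ for $n\ge k$. Since $Z_i^k$ is closed, (i) follows.

To prove that (i) implies (iii), let $D_i^k\subseteq Z_i^k$ be the set of pairs $(h_i^k(t'),s_i(t'))$, where $t'$ ranges over the types of player $i$ in solvable spaces. We show by induction on $k$ that $D_i^k$ is dense in $Z_i^k$ for every player.

For $k=0$, take $T_j=A_j$ for all $j$ and fix a profile $\hat a$. Give type $c\in A_j$ the point mass at $(\theta^c,\hat a_{-j})$. By Lemma 2 and Proposition 1, $R_j(c)=\{c\}$. So this space is solvable and $D_j^0=Z_j^0$.

Assume the claim for $k$. Let $c\in A_i$ be a best response to $V\in\overline{\mathcal K}(Y_i^k)$. Let $V_\varepsilon$ be the image of $V$ under the map that replaces $\theta$ by $(1-\varepsilon)\theta+\varepsilon\theta^c$. Then $V_\varepsilon\in\overline{\mathcal K}(Y_i^k)$, and $V_\varepsilon\to V$ as $\varepsilon\to0$. By (1), $c$ is the unique best response to $V_\varepsilon$.

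Being the unique best response is an open condition. By Lemma 1(c) and the induction hypothesis, every neighborhood of $V$ therefore contains an image $\varphi W$ with unique best response $c$, where $F$ is finite, $W\in\mathcal K(F)$ and $\varphi:F\to\Theta\times D^k_{-i}$.

For each $y\in F$ and $j\ne i$, choose a type $t_j(y)$ in a solvable space that realizes the $j$-th coordinate of $\varphi(y)$. Let $\theta(y)$ be the payoff state of $\varphi(y)$. Form the disjoint union of these finitely many spaces. Add one type $t'$ of player $i$, whose evaluation is the image of $W$ under $y\mapsto(\theta(y),t_{-i}(y))$.

The old types keep their hierarchies, and $h_i^{k+1}(t')=\operatorname{marg}\varphi W$. Choose $m$ so large that $R^m$ is single-valued at all old types. At level $m$, both bounds of Lemma 2 for $t'$ equal $(\varphi W)(u_b)$. Hence $R_i^{m+1}(t')\subseteq\{c\}$, and $R_i(t')=\{c\}$ by Proposition 1. The new space is solvable, so $(\operatorname{marg}\varphi W,c)\in D_i^{k+1}$. This completes the induction.

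Now let $a\in R_i(t)$. For each $n$, the pair $(h_i^n(t),a)$ lies in the closure of $D_i^n$. Lower orders are continuous functions of the $n$-th order. So some type $t_n$ of a solvable space has $R_i(t_n)=\{a\}$ and has its first $n$ orders within $1/n$ of those of $t$. This proves (iii).

By Proposition 1 and (iii), the hierarchies with a unique rationalizable action are dense. If $R_i(t)=\{a\}$, then $R_i^k(t)=\{a\}$ for some $k$. Since $Z_i^k$ is closed, $R_i^k\subseteq\{a\}$ on a neighborhood of the hierarchy of $t$. By nonemptiness, $R_i=\{a\}$ for all $\mathcal K$-types in that neighborhood. ∎

We say that $a$ is *selected at $t$ in $\mathcal K$* when (iii) holds. Applying (iii) to a refinement gives the following.

**Corollary 1.** *On the hierarchies of $\mathcal K$-types, $R_i$ is the only nonempty-valued subcorrespondence of $R_i$ with closed graph.*

The selecting types are finite. So both results remain true if we admit only type spaces of continuous capacities, as Dominiak and Schipper do for their universal space.

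### 4.1 Exact Agreement of Finitely Many Orders

One might suspect that the large set $O_i^\infty$ is selected only because the topology on each order is weak. For games without payoff ties, that topology is irrelevant. Nor does a common prior help.

The *median* of a probability $p$ is the capacity that equals one on events with $p(E)>1/2$ and zero on all others.

**Theorem 3 (Exact agreement).** *Let $G\in\Theta$ be such that each $G_i$ is injective on $A$. For every $a\in O_i^\infty$ and every $k$, there is a type $t$ in a finite capacity type space with*
$$h_i^k(t)=h_i^k(t_i^G)\qquad\text{and}\qquad R_i^{cap}(t)=\{a\}.$$
*The space can be chosen solvable. Alternatively, it can be chosen so that each type's capacity is the median of her posterior from a common prior.*

*Proof.* For a player $j$, let $Q=O^\infty_{-j}$ and $q=|Q|$. On $Q\cup\{\dagger\}$, give probability $1/(2q-1)$ to each point of $Q$ and $(q-1)/(2q-1)$ to $\dagger$. The median $\nu_j$ equals one on the sets that contain $Q$, and on the sets that contain $\dagger$ and meet $Q$. It is zero otherwise. Hence
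$$\nu_j(f)=\max\Big\{\min_Qf,\ \min\{f(\dagger),\max_Qf\}\Big\}.\tag{2}$$
In particular, $\nu_j$ is certain of $Q$.

Give player $j$ a type $t_c^l$ for each $c\in O_j^\infty$ and $0\le l\le k$. Fix a profile $\hat t$ of types with $l=0$. Type $t_c^0$ has the point mass at $(\theta^c,\hat t_{-j})$. Type $t_c^{l+1}$ has the image of $\nu_j$ under
$$a_{-j}\mapsto\big(G,(t^l_{a_r})_{r\ne j}\big),\qquad\dagger\mapsto(\theta^c,\hat t_{-j}).$$

We claim that $h_j^l(t_c^l)=h_j^l(t_j^G)$ and $R_j^{l+1}(t_c^l)=\{c\}$. Both statements hold for $l=0$. The first passes from $l$ to $l+1$ because $\nu_j$ is certain of $Q$.

For the second, Lemma 2 and (2) determine the values of all actions under any $V\in\overline{cap}(Y_j^{l+1})$ with marginal $h_j^{l+2}(t_c^{l+1})$. Action $c$ has value $\max_QG_j(c,\cdot)$, and each $b\ne c$ has value $\min_QG_j(b,\cdot)$. The former is at least the latter because $c\in O_j^\infty$, and the inequality is strict by injectivity. This proves the claim. So the space is solvable, and $t=t_a^k$ is as required.

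Each capacity in this space is the median of a probability on $\Theta_0\times T_{-j}$, for one finite set $\Theta_0\subseteq\Theta$. None of these probabilities gives an event the value $1/2$. Mixing in a little of the uniform distribution therefore gives them full support without changing their medians.

We now use a theorem of Lipman (2003). For every type of a finite probabilistic type space with full-support beliefs, and every $N$, some type of a finite common prior space has the same first $N$ orders of probabilistic beliefs. Apply it to $t_a^k$ with $N=k+1$. Taking medians commutes with taking images. By induction, the first $N$ orders of probabilistic beliefs therefore determine $h_i^N$ for the medians. The new type has the same $h_i^{k+1}$ as $t_a^k$, which gives both conclusions. ∎

**Example 1 (Cooperation in the prisoner's dilemma).** Payoffs are in fifths. Rowena chooses the row and Colin the column.

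| | $c$ | $d$ |
|---|---|---|
| $c$ | 3, 3 | 1, 4 |
| $d$ | 4, 1 | 2, 2 |

Rowena maximizes her median payoff over three equally likely scenarios. In the first, the game is as shown and Colin's type must cooperate. In the second, the game is as shown and his type must defect. In the third, $c$ pays her 5 and $d$ pays her 0. Then $c$ yields $(3,1,5)$, with median 3, and $d$ yields $(4,2,0)$, with median 2. She must cooperate. If the two payoffs in the third scenario are exchanged, she must defect.

Suppose both of Colin's types agree with complete information up to order $k$. An act that depends only on payoffs and on his first $k$ orders has the same value in the first two scenarios, and that value is its median. So Rowena agrees with complete information up to order $k+1$.

There is no conflict with the characterization of Dominiak and Schipper. Rowena is certain that the game is a prisoner's dilemma, but she does not believe it.

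## 5 Selection under Common Belief in Ambiguity Attitudes

Suppose the analyst uses an ordinary Bayesian model, but the actual types may perceive ambiguity. Theorems 1 and 2 give the selected actions when attitudes are unrestricted. We now impose common belief in ambiguity aversion or ambiguity love.

The following argument is due to Ghirardato and Le Breton (2000). We use the Choquet integral also for set functions that are not normalized.

**Lemma 3.** *Let $\rho$ be a monotone set function on a finite set $F$ with $\rho(\emptyset)=0$, and let $f$ be an act. There are weights $w(U)\ge0$ on the nonempty sets $U\subseteq F$, with sum $\rho(F)$, such that*
$$\sum_Uw(U)\min_Ug\le\rho(g)$$
*for every act $g$, with equality for $g=f$.*

*Proof.* Let $U_1\subset\dots\subset U_l=F$ be the nonempty upper level sets of $f$, and let $U_0=\emptyset$. Put $w(U_r)=\rho(U_r)-\rho(U_{r-1})$, and give all other sets weight zero. The total weight of the sets contained in an event $E$ is $\rho(U_r)$ for the largest $r$ with $U_r\subseteq E$. This is at most $\rho(E)$, with equality if $E$ is an upper level set of $f$. Integrate over the upper level sets of $g$. ∎

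Let $\mathcal S$ be the collection of nonempty subsets of $A_{-i}$. As in the extended game of Dominiak and Schipper, put
$$\tilde u_b(\theta,S)=\min_{a_{-i}\in S}u_b(\theta,a_{-i}).$$
A *level-$k$ extended conjecture* is a measurable map $\sigma:\Theta\times T_{-i}\to\Delta(\mathcal S)$ such that $\sigma(\theta,t_{-i})$ is concentrated on subsets of $R^{\mathcal K,k}_{-i}(t_{-i})$.

**Theorem 4 (Attitudes).** *Consider a type space in which every $\tau_i(t)$ is a countably additive probability.*

(a) *For $\mathcal K=conv$, we have $a\in R_i^{k+1}(t)$ if and only if, for some level-$k$ extended conjecture $\sigma$, action $a$ maximizes*
$$b\mapsto\int\sum_{S\in\mathcal S}\sigma(\theta,t_{-i})(S)\,\tilde u_b(\theta,S)\,d\tau_i(t).$$

(b) *For $\mathcal K=conc$ and $\mathcal K=add$, the same holds with $\sigma$ concentrated on singletons. Thus $R_i^{conc}(t)=R_i^{add}(t)$ is the set of interim correlated rationalizable actions of $t$.*

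*Proof.* Write $X=X_i^k$ and $Y=Y_i^k$. Let $p$ be the distribution of $(\theta,h^k_{-i})$ under $\tau_i(t)$, so that $h_i^{k+1}(t)$ is integration with respect to $p$.

*Sufficiency.* Given $\sigma$, define a capacity on $(\Theta\times T_{-i})\times A_{-i}$ by
$$\mu(E)=\int\sum_S\sigma(\omega)(S)\,\mathbf 1[\{\omega\}\times S\subseteq E]\;d\tau_i(t)(\omega).$$
Each indicator is a convex capacity as a function of $E$. So $\mu$ is convex, and it is additive if only singletons occur. By Fubini's theorem,
$$\mu(f)=\int\sum_S\sigma(\omega)(S)\min_{a_{-i}\in S}f(\omega,a_{-i})\,d\tau_i(t)(\omega).$$
Thus $\mu$ believes that $(\theta,h^k_{-i}(t_{-i}),a_{-i})\in Y$. Take its image in $Y$ as in Proposition 2. This image has marginal $p$, and $a$ is a best response to it.

*Necessity.* Let $a$ be a best response to $V\in\overline{\mathcal K}(Y)$ with marginal $p$. Write $V=\lim\nu_n$, where $\nu_n$ is a capacity of class $\mathcal K$ on a finite set $F_n\subseteq Y$. Let
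$$M=\{(x,S)\in X\times\mathcal S:\ \{x\}\times S\subseteq Y\}.$$
It suffices to find a probability $m$ on $M$ with marginal $p$ such that
$$\int(\tilde u_a-\tilde u_b)\,dm\ge0\quad\text{for all }b\in A_i,\tag{3}$$
with only singletons occurring in case (b). Indeed, we can then let $\sigma(\theta,t_{-i})(S)$ be the density of $m(\cdot\times\{S\})$ with respect to $p$, evaluated at $(\theta,h^k_{-i}(t_{-i}))$. After a change on a null set, this is the required conjecture.

*Case (b).* List the points of $F_n$ in decreasing order of $u_a$, and give each point its marginal contribution to $\nu_n$. The resulting probability $q_n$ satisfies $q_n(u_a)=\nu_n(u_a)$. By concavity, marginal contributions are larger at smaller sets, so $q_n\le\nu_n$ on all events.

Let $q$ be a weak limit point of the $q_n$. Then $q\le V$ on continuous acts, with equality at $u_a$. Hence $a$ is a best response to $q$. For a continuous act $f$ on $X$, we have both $q(f)\le p(f)$ and $q(1-f)\le p(1-f)$. So $q$ has marginal $p$. Identifying action profiles with singletons, take $m=q$.

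*Case (a).* Fix $\delta>0$. Partition $X$ into finitely many nonempty Borel sets $C_j$ of diameter at most $\delta$ whose boundaries are $p$-null. Choose $x_j\in C_j$, and let $F_{nj}$ be the part of $F_n$ lying over $C_j$.

Bounding $\mathbf 1_{C_j}$ from above and below by continuous acts shows that $\nu_n(F_{nj})\to p(C_j)$. Thus
$$\eta_n:=1-\sum_j\nu_n(F_{nj})\to0 .$$
Put $\nu_n'(E)=\sum_j\nu_n(E\cap F_{nj})$. By convexity, adding a point of $F_{nj}$ to $E$ raises $\nu_n(E)$ at least as much as it raises $\nu_n(E\cap F_{nj})$. So $\nu_n-\nu_n'$ is monotone, and therefore $0\le\nu_n-\nu'_n\le\eta_n$.

Apply Lemma 3 with $f=u_a$ to the restriction of $\nu_n$ to each nonempty $F_{nj}$. We obtain weights $w_n(U)$ on sets that each lie over a single cell. The total weight over $C_j$ is $\nu_n(F_{nj})$, and
$$\sum_Uw_n(U)\min_Uu_a\ge\nu_n(u_a)-\eta_n,\qquad\sum_Uw_n(U)\min_Uu_b\le\nu_n(u_b).$$

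Move the weight of each $U\subseteq F_{nj}$ to $(x_j,S)$, where $S$ is the set of action profiles that occur in $U$. This changes each minimum by at most $\delta$. There are finitely many pairs $(x_j,S)$, so along a subsequence the weights converge to a probability $m_\delta$. Its marginal puts mass $p(C_j)$ on $x_j$, and
$$\int(\tilde u_a-\tilde u_b)\,dm_\delta\ge-2\delta\quad\text{for all }b .$$

Let $M_\delta$ be the set of pairs $(x,S)$ such that each $a_{-i}\in S$ satisfies $(x',a_{-i})\in Y$ for some $x'$ with $d(x,x')\le\delta$. Then $m_\delta$ is concentrated on $M_\delta$. Since $Y$ is compact, the sets $M_\delta$ are closed and decrease to $M$ as $\delta\downarrow0$. So any weak limit point $m$ of the $m_\delta$ is concentrated on $M$, has marginal $p$, and satisfies (3).

Finally, the recursion in (b) is the one that defines interim correlated rationalizability. The last assertion follows by induction on $k$. ∎

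**Corollary 2 (Trichotomy).** *Let $G\in\Theta$ be a complete information game. The actions selected at $t_i^G$ are*

- *in $conc$ and in $add$, the correlated rationalizable actions;*
- *in $conv$, the Choquet rationalizable actions;*
- *in $cap$, the actions in $O_i^\infty$.*

*Proof.* By Theorem 2, the selected actions are those in $R_i^{\mathcal K}(t_i^G)$. The first claim follows from Theorem 4(b), and the third from Theorem 1.

In each round, Choquet rationalizability keeps the best responses to capacities on the set $Q$ of surviving profiles of the opponents. By Lemma 3, each such action maximizes $\sum_Sw(S)\tilde u_b(G,S)$ for some probability $w$ on the nonempty subsets of $Q$. Conversely, this sum is the Choquet integral for the capacity $E\mapsto\sum_{S\subseteq E}w(S)$. So the procedure coincides, round by round, with the recursion of Theorem 4(a). ∎

**Example 2 (The three sets differ).** Colin is indifferent among all outcomes. Rowena's payoffs, in tenths, are as follows.

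| | $l$ | $r$ |
|---|---|---|
| $u$ | 9 | 1 |
| $d$ | 1 | 9 |
| $m$ | 4 | 4 |
| $n$ | 8 | 0 |
| $z$ | 3 | 3 |

Under ambiguity love, the selected actions are $u$ and $d$. Under ambiguity aversion, $m$ is selected too. Without a restriction, $n$ is also selected, although $u$ strictly dominates it. Action $z$ is never selected.

**Remark 1.** The correspondence $R^{\mathcal K}$ depends only on the closure of $\mathcal K$. Consider the class of images of strictly monotone capacities. In this class certainty and belief coincide. Its closure is $cap$, as one sees by mixing with the uniform probability. So all of $O_i^\infty$ is already selected in this smaller class.

Similarly, call a capacity strictly concave if the concavity inequality is strict for non-nested events. The images of such capacities are point masses or non-additive. Their closure is $conc$, as one sees by mixing with $E\mapsto\sqrt{|E|/|F|}$. Hence such types select every correlated rationalizable action. The refinement that Dominiak and Schipper obtain in their Example 2, from ambiguity love together with non-additivity, is therefore not robust.

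### 5.1 A Criterion for Robustness

We finally identify the property of a decision model that makes its rationalizability notion robust. For a game $G$, write $G_b=G_i(b,\cdot)$. For a finite set $Q$, let $(f,c)$ denote the act on $Q\cup\{\dagger\}$ that equals $f$ on $Q$ and $c$ at $\dagger$.

**Lemma 4.** *Let $\mathcal K$ be any class and $Q=R^k_{-i}(t^G_{-i})$. Then $a\in R_i^{k+1}(t_i^G)$ if and only if some $W\in\overline{\mathcal K}(Q\cup\{\dagger\})$ is certain of $Q$ and satisfies $W(G_a,1)\ge W(G_b,0)$ for all $b\ne a$.*

*Proof.* Let $x^*=(G,h^k_{-i}(t^G_{-i}))$, so that $h_i^{k+1}(t_i^G)$ is the point mass at $x^*$.

Given $W$, map $a_{-i}\in Q$ to $(x^*,a_{-i})$, and map $\dagger$ to a point of $Y_i^k$ with payoff state $\theta^a$. By certainty, the marginal of the image of $W$ is the point mass at $x^*$. Action $a$ is a best response to this image.

Conversely, let $a$ be a best response to $V=\lim\varphi_nW_n$, where the $W_n$ belong to $\mathcal K$ and $\operatorname{marg}V$ is the point mass at $x^*$. Since $Y_i^k$ is compact, for small $\delta>0$ every $(x,a_{-i})\in Y_i^k$ with $d(x,x^*)\le\delta$ has $a_{-i}\in Q$. Let $\psi$ send each such point to $a_{-i}$ and all other points to $\dagger$. Let $W^\delta$ be a limit point of the images $\psi\varphi_nW_n$.

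For all constants $c,c'\in[0,1]$, the following inequalities hold on $Y_i^k$:
$$\max\{0,c-d(x,x^*)/\delta\}\le(c,c')\circ\psi\le\min\{1,c+d(x,x^*)/\delta\},$$
$$(G_a,1)\circ\psi\ge\max\{0,u_a-\delta\},\qquad(G_b,0)\circ\psi\le\min\{1,u_b+\delta\}.$$
All four bounds are continuous acts, so we may apply $\varphi_nW_n$ and pass to the limit. The first line shows that $W^\delta$ is certain of $Q$. The second gives $W^\delta(G_a,1)\ge W^\delta(G_b,0)-2L\delta$. Take a limit point of $W^\delta$ as $\delta\to0$. ∎

Let $P_i^0=A_i$, and let $P_i^{k+1}$ be the set of best responses in $G$ to evaluations in $\overline{\mathcal K}(P^k_{-i})$. The set $P_i^\infty=\bigcap_kP_i^k$ is rationalizability with known payoffs, in the sense of Epstein (1997), for the closure of $\mathcal K$.

**Theorem 5 (Robustness criterion).** *For every class $\mathcal K$, the following are equivalent.*

(i) *For every finite $F$, each $W\in\overline{\mathcal K}(F)$ believes every event of which it is certain.*

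(ii) *In every finite complete information game $G$, the set of actions selected at $t_i^G$ is $P_i^\infty$.*

(iii) *In no finite complete information game is an action selected that is strictly dominated by another pure action.*

*Proof.* By Theorem 2, the selected actions are those in $R_i(t_i^G)$.

Assume (i). An evaluation $W$ as in Lemma 4 believes $Q$. Its image under a retraction of $Q\cup\{\dagger\}$ onto $Q$ therefore lies in $\overline{\mathcal K}(Q)$ and has $a$ as a best response. Conversely, any element of $\overline{\mathcal K}(Q)$ with best response $a$ yields such a $W$ by inclusion. Induction gives $R_i^k(t_i^G)=P_i^k$, which proves (ii).

Statement (ii) implies (iii), because $f\ge g+\varepsilon$ implies $W(f)>W(g)$.

Suppose (i) fails. Then some $W\in\overline{\mathcal K}(F)$ is certain of a set $E$, while $W(f)>W(g)$ for two acts that agree on $E$. The set $E$ is nonempty and proper. Collapse $F\setminus E$ to $\dagger$, and let $W'$ be the image of $W$. It is certain of $E$. Writing $e$ for the restriction of $f$ to $E$, monotonicity gives
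$$W'(e,1)\ge W(f)>W(g)\ge W'(e,0).$$

Let Colin have action set $E$ and a constant payoff. Let Rowena have two actions, with payoffs $G_c=(1-\varepsilon)e$ and $G_d=(1-\varepsilon)e+\varepsilon$. Then $d$ strictly dominates $c$. For small $\varepsilon>0$, the Lipschitz condition gives $W'(G_c,1)>W'(G_d,0)$.

By Lemma 4, applied with point masses, all of Colin's actions survive every round. By the same lemma, applied with $W'$, action $c$ survives every round. So (iii) fails. ∎

Condition (i) holds for the class of all $\alpha$-maxmin functionals
$$W(f)=\alpha\min_{p\in C}p(f)+(1-\alpha)\max_{p\in C}p(f),$$
where $\alpha\in[0,1]$ and the nonempty compact set of priors $C$ both vary. This class is closed, since its parameters range over a compact set. If $\alpha>0$, then $W(\mathbf 1_E)=1$ forces $p(E)=1$ on $C$. If $\alpha=0$, then $W(\mathbf 1_{F\setminus E})=0$ does so. Convex and concave capacities belong to this class. Hence Choquet rationalizability is robust as soon as it is commonly believed that each player is either ambiguity averse or ambiguity loving, even if nobody knows which.

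Condition (i) also holds for the smooth model with a fixed $\phi$ as in Section 2. This class is closed because the second-order priors range over a compact set, and certainty of $E$ forces $p(E)=1$ for almost every prior.

Ambiguity aversion alone is not sufficient once we leave the Choquet model. Consider the variational functional $W(f)=\min\{f_2,(f_1+f_3+1)/2\}$ on three states. With utility range $[0,1]$ it is certain of $\{1,2\}$, yet $W(0,1,0)=1/2$ and $W(0,1,1)=1$. With this bounded range, the class of all variational preferences therefore selects strictly dominated actions in some games.
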